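\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NDI}{\mathtt{NDI}}
\newcommand{\NDS}{\mathtt{NDS}}
\newcommand{\RES}{\mathtt{RES}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\ask}{\mathtt{ask}}
\newcommand{\quiet}{\mathit{quiet}}
\newcommand{\alarm}{\mathit{alarm}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LT}[1]{\xrightarrow{\,#1\,}}

\begin{document}

\title{A Short Proof that Synchronous Nondeducibility\\ on Strategies is EXPSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cassez, van der Meyden and Zhang proved that nondeducibility on strategies is EXPSPACE-complete for finite state synchronous machines, and hard already for scheduled machines. This paper gives a short proof of their theorem. The upper bound follows from one backward recursion. The lower bound starts from Turing machines, and produces systems in which the high agent influences at most one transition of any run. Their other two complexity results for this model are also recovered: nondeducibility on inputs is PSPACE-complete, and restrictiveness is decidable in polynomial time.
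\end{abstract}

\section{Introduction}

Suppose that a high security agent $H$ and a low security agent $L$ share a system and a clock. A program planted at $H$ may try to signal to $L$ by adapting its actions to what it observes. \emph{Nondeducibility on strategies} ($\NDS$), due to Wittbold and Johnson~\cite{WJ90}, requires that no such program can change the set of views that $L$ may obtain. It lies between the weaker \emph{nondeducibility on inputs} ($\NDI$)~\cite{Sut86} and the stronger \emph{restrictiveness} ($\RES$)~\cite{McC88}.

Cassez, van der Meyden and Zhang~\cite{CMZ} studied the cost of verifying these properties in finite state synchronous machines. Their main theorem is that $\NDS$ is EXPSPACE-complete. For the upper bound they put strategies into a normal form, and match normal form strategies with paths in a transition system. For the lower bound they invoke Reif's theorem on the game BLIND-PEEK~\cite{Reif84} and simulate that game in rounds of many stages. In every round $H$ makes assertions about the position, and a series of inductions shows that these must be truthful and that $H$'s knowledge tracks the play.

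\paragraph{Our Contribution}
We prove the same theorem, including logspace hardness for scheduled machines, with no normal form and no simulated game. The only outside result that the proof invokes is Savitch's theorem.

For the upper bound we read $L$'s view backwards. A strategy is a first action together with an independent continuation for each observation, and this remark is already the required recursion.

For the lower bound, $L$ enters a purported computation of a Turing machine, row by row. The system marks two cells in consecutive rows as evidence of an error, and shows the marks to $H$. If the computation is correct, such evidence must compare different columns, and $H$ refutes it by naming a small modulus that separates the column numbers. The system can afford to count modulo only one number, chosen in advance. But this choice is hidden from $H$, so whichever modulus $H$ names has been checked in some run. Since $H$ makes only this one decision, at the very end, there is no invariant about its knowledge or honesty to maintain.

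The same machine gives the lower bound for $\NDI$. We add the brief upper bound arguments for $\NDI$ and $\RES$, so that all three complexity results of~\cite{CMZ} are covered.

\paragraph{Outline of the paper}
Section~\ref{sec:model} fixes the definitions. The main theorem is proved in Section~\ref{sec:nds}, and the two companion results in Sections~\ref{sec:ndi} and~\ref{sec:res}. Section~\ref{sec:related} records where the ingredients come from, and Section~\ref{sec:concl} concludes.

\section{Semantic Model and Notions of Security}\label{sec:model}

The model and the three security properties are those of~\cite{CMZ}.

\subsection{Synchronous Machines}

\begin{definition}[Synchronous Machine]
A \emph{machine} $M=\langle S,A,s_0,\to,O,\obs\rangle$ has states $S$, an initial state $s_0$, a nonempty set $A=A_H\times A_L$ of joint actions, transitions ${\to}\subseteq S\times A\times S$, and observation maps $\obs_H,\obs_L:S\to O$. It must be \emph{input-enabled}: each state has a successor under each joint action. It is \emph{scheduled} if, at each state, the set of successors depends on the action of at most one agent.
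\end{definition}

All machines here are finite and given explicitly. A \emph{path} is a sequence
\[ t_0\LT{(a_1,b_1)}t_1\LT{(a_2,b_2)}\cdots\LT{(a_k,b_k)}t_k \qquad (k\ge 0), \]
and a \emph{run} is a path with $t_0=s_0$. The \emph{$H$ view} of the run is $\obs_H(t_0)\,a_1\,\obs_H(t_1)\cdots a_k\,\obs_H(t_k)$. Its \emph{$L$ view} is formed likewise from $\obs_L$ and the $b_i$. These views have \emph{length} $k$. A view is \emph{possible} if some run has it.

\subsection{Notions of Information Flow Security}

A \emph{strategy} $\pi$ maps possible $H$ views to $A_H$. A run is \emph{consistent} with $\pi$ if each $a_i$ is the value of $\pi$ on the $H$ view of the first $i-1$ steps.

\begin{definition}\label{def:sec}
\begin{itemize}
\item[]
\item $M\in\NDS$ if the set of $L$ views of runs consistent with $\pi$ is the same for all strategies $\pi$.
\item $M\in\NDI$ if, for all $k$, every possible $L$ view of length $k$ occurs together with every sequence of $k$ actions of $H$ in some run.
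\item $M\in\RES$ if $M$ has an \emph{unwinding}. This is a symmetric relation $\sim$ on $S$ with $s_0\sim s_0$ such that, whenever $s\sim t$, (i)~$\obs_L(s)=\obs_L(t)$, and (ii)~for each transition $s\LT{(a,b)}s'$ and each $a'\in A_H$ there is a transition $t\LT{(a',b)}t'$ with $s'\sim t'$.
\end{itemize}
\end{definition}

\subsection{Strategies and Excluded Views}

We first remove some redundancy. The \emph{trace} of a path is the word $(b_1,\obs_L(t_1))\cdots(b_k,\obs_L(t_k))$ over $A_L\times O$. As the initial observation is fixed, we identify the $L$ view of a run with its trace.

Also, $H$ can recompute its own past actions. We therefore take strategies to be functions $\sigma:O^*\to A_H$, and call a path (from any state) consistent with $\sigma$ if
\[ a_i=\sigma\bigl(\obs_H(t_1)\cdots\obs_H(t_{i-1})\bigr)\qquad(1\le i\le k). \]
Such a $\sigma$ is clearly a strategy in the earlier sense. Conversely, extend a given $\pi$ arbitrarily to impossible views, and define recursively $\sigma(h_1\cdots h_k)=\pi(\obs_H(s_0)\,a_1h_1\cdots a_kh_k)$, where $a_i=\sigma(h_1\cdots h_{i-1})$. By induction on length, $\sigma$ and $\pi$ have the same consistent runs.

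A strategy \emph{excludes} an $L$ view if no run consistent with it has that view. It is \emph{blind} if its value depends only on the length of its argument.

\begin{lemma}\label{lem:excl}
$M\in\NDS$ iff no strategy excludes a possible $L$ view, and $M\in\NDI$ iff no blind strategy does.
\end{lemma}

\begin{proof}
Every run is consistent with a blind strategy that replays its $H$ actions. So the union of the sets compared in the definition of $\NDS$ is the set of possible $L$ views, and they all coincide iff each equals this union. The second claim rewords the definition of $\NDI$.
\end{proof}

\section{Nondeducibility on Strategies}\label{sec:nds}

This section proves the main theorem.

\begin{theorem}[\cite{CMZ}]\label{thm:nds}
Deciding whether a finite state synchronous machine is in $\NDS$ is EXPSPACE-complete under logspace reductions. The problem is in $\mathrm{DSPACE}(2^{O(|M|)})$, and is hard already for scheduled machines.
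\end{theorem}

\subsection{EXPSPACE-Easiness}

For $z\in(A_L\times O)^*$, let $P(z)$ be the set of states at which some path with trace $z$ starts. Let $W(z)$ be the family of sets $K\subseteq S$ for which some strategy has no consistent path with trace $z$ starting in $K$. By Lemma~\ref{lem:excl},
\begin{equation}\label{eq:test}
M\notin\NDS\quad\text{iff}\quad s_0\in P(z)\text{ and }\{s_0\}\in W(z)\text{ for some }z.
\end{equation}
Write
\[ \delta(K,a,b,h,o)=\{t\mid s\LT{(a,b)}t\text{ for some }s\in K,\ \obs_H(t)=h,\ \obs_L(t)=o\}. \]

\begin{lemma}\label{lem:rec}
For the empty word $\epsilon$ we have $P(\epsilon)=S$ and $W(\epsilon)=\{\varnothing\}$. Moreover,
\begin{align*}
P((b,o)z)&=\{s\mid \exists a\in A_H\ \exists h\in O:\ \delta(\{s\},a,b,h,o)\cap P(z)\neq\varnothing\},\\
W((b,o)z)&=\{K\mid \exists a\in A_H\ \forall h\in O:\ \delta(K,a,b,h,o)\in W(z)\}.
\end{align*}
\end{lemma}

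\begin{proof}
Only the last equation needs an argument. Choosing $\sigma$ amounts to choosing $a=\sigma(\epsilon)$ and, independently for each $h\in O$, the strategy $\sigma_h:y\mapsto\sigma(hy)$. Splitting off the first step shows that $\sigma$ has a consistent path with trace $(b,o)z$ from $K$ iff, for some $h$, the strategy $\sigma_h$ has a consistent path with trace $z$ from $\delta(K,a,b,h,o)$. Negate both sides and quantify over $a$ and the $\sigma_h$.
\end{proof}

To test (\ref{eq:test}), guess $z$ from right to left, keeping only the current pair $(P(z),W(z))$. The pair occupies $|S|+2^{|S|}$ bits, and Lemma~\ref{lem:rec} updates it in space $O(2^{|S|}+\log|M|)$. Savitch's theorem~\cite{Sav70}, that $\mathrm{NSPACE}(g)\subseteq\mathrm{DSPACE}(g^2)$ for space constructible $g\ge\log$, gives the upper bound.

\subsection{EXPSPACE-Hardness}

We reduce Turing machine acceptance to a problem about finite automata, and that problem to the complement of $\NDS$.

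\subsubsection{The Escape Problem}

\begin{definition}
Let $\Gamma$ be a finite alphabet, and let $U$ be $\{0\}$ or $\{0,1\}$. Let $\B=(B_1,\dots,B_m)$, with $m\ge1$, be a list of possibly nondeterministic finite automata over $\Gamma\times U$. Each is \emph{complete}: it has an initial state, and each state has a successor on each letter. We regard a pair $(w,u)\in\Gamma^k\times U^k$ as a word over $\Gamma\times U$. A word $w\in\Gamma^*$ \emph{escapes} $\B$ if for every $u\in U^{|w|}$ some $B_i$ rejects $(w,u)$.
\end{definition}

We need the following classical estimate (see~\cite{Nair82}).

\begin{lemma}\label{lem:lcm}
An integer $d$ with $0<d<4^n$ is not divisible by all of $1,\dots,2n+1$.
\end{lemma}

\begin{proof}
Let $J=\int_0^1y^n(1-y)^n\,dy=\sum_{k=0}^n(-1)^k\binom nk/(n+k+1)$. If $d$ were divisible by all these numbers, $dJ$ would be an integer. But $0<dJ\le d\,4^{-n}<1$.
\end{proof}

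\begin{proposition}\label{prop:escape}
For each language $X$ in EXPSPACE there is a logspace computable map from words $x$ to lists $\B$ of deterministic automata such that $x\in X$ iff some word escapes $\B$.
\end{proposition}

\begin{proof}
Fix a deterministic one-tape Turing machine $T$ for $X$ whose head, on input $x$, starts at cell $1$ and stays within cells $1,\dots,2^n$. Here $n>|x|$ is a polynomial in $|x|$. A halting configuration is its own successor.

\emph{Computations.} Write configurations as words over the alphabet $\Delta$ of tape symbols and pairs (state, tape symbol). A letter is \emph{accepting} if it carries the accepting state. An \emph{initial word} is the initial configuration on $x$, padded with any number of blanks.

Let $\Gamma=\Delta\cup\{\#\}$. Fix $f:\Gamma^3\to\Gamma$, with $f(\alpha,\beta,\gamma)=\#$ iff $\beta=\#$, that gives the next content of a cell holding $\beta\in\Delta$ between neighbours $\alpha$ and $\gamma$. A neighbour $\#$ counts as a cell without the head. For $C\in\Delta^*$, let $N(C)\in\Delta^{|C|}$ be obtained by applying $f$ to the successive three-letter windows of $\#C\#$. Iterating $N$ on an initial word simulates $T$, except that the head vanishes for good if it leaves the word. Hence
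\begin{equation}\label{eq:tm}
x\in X\quad\text{iff}\quad N^t(C)\text{ has an accepting letter for some initial word $C$ and some }t\ge0,
\end{equation}
and if $x\in X$ we can take $|C|=2^n$.

\emph{Mismatches.} Let $R$ be the set of words $w=\#C_0\#C_1\#\cdots C_t\#$, with all $C_k\in\Delta^*$, such that $C_0$ is initial and some letter is accepting. It has a deterministic automaton with $O(n)$ states. The blocks $C_k\#$ are the \emph{rows} of $w$. For a position $p>1$, let $\col(p)$ be its index within its row. Positions $1<p<q$ form a \emph{mismatch} if $q$ lies in the row following that of $p$ and
\[ w_q\neq f(w_{p-1},w_p,w_{p+1}). \]
For $w\in R$ we have
\begin{equation}\label{eq:mis}
C_{k+1}=N(C_k)\text{ for all }k<t\quad\text{iff}\quad\text{no mismatch has }\col(p)=\col(q).
\end{equation}
If all rows have the same length, this is the definition of $N$. If two consecutive rows differ in length, both sides fail, because exactly one of the two rows has $\#$ in the last column of the shorter.

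\emph{The automata.} Let $U=\{0,1\}$. Say that $u$ \emph{marks} $p<q$ if it has a $1$ at exactly these two positions. For $i=1,\dots,2n+1$, let $B_i$ accept $(w,u)$ iff
\[ w\notin R,\quad\text{or}\quad u\text{ marks a mismatch }p<q\text{ with }\col(p)\equiv\col(q)\pmod i. \]
To do so, $B_i$ runs the automaton for $R$ and keeps two residues modulo $i$: the current column and the column of the first mark. The rest of its memory has constant size. It holds the previous letter, the window at the first mark, the number of marks (up to three), the number of row ends from the first mark on (up to two), and the outcome of the test made at the second mark. So $B_i$ is deterministic and complete, with $O(ni^2)$ states, and its transitions can be listed in logarithmic space.

\emph{Correctness.} Suppose that $w$ escapes. Then $w\in R$. Also, no mismatch has $\col(p)=\col(q)$, since marking it would make every $B_i$ accept. By (\ref{eq:mis}) and (\ref{eq:tm}), $x\in X$.

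Conversely, let $x\in X$, and let $w\in R$ list the accepting computation with $|C_k|=2^n$. If $u$ does not mark a mismatch, every $B_i$ rejects $(w,u)$. If $u$ marks a mismatch $p<q$, then $0<|\col(p)-\col(q)|\le2^n<4^n$ by (\ref{eq:mis}). By Lemma~\ref{lem:lcm} some $i\le2n+1$ does not divide this difference, and that $B_i$ rejects. So $w$ escapes.
\end{proof}

\subsubsection{States, Observations and Transitions of $M(\B)$}

Given $\B=(B_1,\dots,B_m)$, let $Q$ be the disjoint union of the state sets. Let $F_i\subseteq Q$ be the set of final states of $B_i$, and put $F_0=Q$. The machine $M(\B)$ has
\[ S=\{s_0,\quiet,\alarm\}\uplus(Q\times U)\uplus Q,\qquad A_L=\Gamma\uplus\{\ask\},\qquad A_H=\{0,\dots,m\}, \]
and $O=\{0,1\}$. We set $\obs_H((q,c))=c$ for $(q,c)\in Q\times U$, and $\obs_L(\alarm)=1$. All other observations are $0$. In the transitions below we display only the action that matters, if there is one; the other actions are arbitrary.
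\begin{enumerate}
\item $s_0\to(q,0)$ for each initial state $q$ of each $B_i$.
\item $(q,c)\LT{\gamma}(q',c')$ whenever $\gamma\in\Gamma$ and $q'$ is a successor of $q$ on the letter $(\gamma,c')$.
\item $(q,c)\LT{\ask}q$.
\item For $q\in Q$ and $j\in A_H$: $q\LT{j}\quiet$ always, and $q\LT{j}\alarm$ if $q\in F_j$.
\item $\quiet\to\quiet$ and $\alarm\to\alarm$.
\end{enumerate}
The machine is input-enabled and scheduled, and is computable from $\B$ in logarithmic space.

Informally, the machine secretly picks an automaton and runs it on $(w,u)$. Agent $L$ supplies $w$, while $u$ is chosen nondeterministically and shown to $H$. When asked, $H$ tries to prevent the alarm by naming an automaton that rejects. The action $0$ serves only to make the alarm possible after every $w$.

\subsubsection{Correctness of the Construction}

\begin{lemma}\label{lem:machine}
$M(\B)\notin\NDS$ iff some word escapes $\B$.
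\end{lemma}

\begin{proof}
Every state other than $\alarm$ has, under every joint action, a successor other than $\alarm$. So no strategy excludes an $L$ view whose observations are all $0$.

Every other possible $L$ view is an \emph{alarm view for $w$}, for some $w\in\Gamma^*$. By this we mean that its actions begin with $b\,w\,\ask\,b'$, where $b,b'\in A_L$, and that its observations are $0$ up to step $|w|+2$ and $1$ afterwards. Fix any word $w$, any alarm view $v$ for $w$, and any strategy $\sigma$.

Consider the runs consistent with $\sigma$ in which $L$ acts as in $v$. The actions of $H$ have no effect on the first $|w|+2$ steps. These steps therefore follow an arbitrary run of an arbitrary $B_i$ on $(w,u)$, for an arbitrary $u\in U^{|w|}$, and end in its last state $q$. During these steps $H$ observes $0u0$. Its next action is thus $j=\sigma(0u0)$, whichever automaton is being run, and the machine can move to $\alarm$ iff $q\in F_j$. Since the automata are complete and have disjoint state sets, $v$ occurs under $\sigma$ iff there is a $u$ for which $j=\sigma(0u0)$ is $0$ or $B_j$ accepts $(w,u)$.

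Taking $\sigma$ constantly $0$ shows that $v$ is possible. In general, $\sigma$ excludes $v$ iff, for every $u\in U^{|w|}$, the action $\sigma(0u0)$ is the index of an automaton that rejects $(w,u)$. Such a $\sigma$ exists iff $w$ escapes $\B$. Now apply Lemma~\ref{lem:excl}.
\end{proof}

Proposition~\ref{prop:escape} and Lemma~\ref{lem:machine} reduce every language in EXPSPACE, in logarithmic space, to the complement of $\NDS$ on scheduled machines. As EXPSPACE is closed under complement, Theorem~\ref{thm:nds} follows. Note that the hard instances have only two observations, and that $H$'s action matters only in rule~4, which a run uses at most once.

\section{Nondeducibility on Inputs}\label{sec:ndi}

\begin{theorem}[\cite{CMZ}]
Deciding whether a finite state synchronous machine is in $\NDI$ is PSPACE-complete under logspace reductions, and is hard already for scheduled machines.
\end{theorem}

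\subsection{PSPACE-Easiness}

Guess an $L$ view and a sequence of $H$ actions, one triple $(a,b,o)$ at a time. Start with $K=K'=\{s_0\}$, and at each step replace $K$ by $\bigcup_h\delta(K,a,b,h,o)$ and $K'$ by $\bigcup_{a',h}\delta(K',a',b,h,o)$. Then $K'$ holds the last states of the runs with the guessed view, and $K$ those of the runs that also have the guessed $H$ actions. So $M\notin\NDI$ iff we can reach $K=\varnothing\neq K'$. Savitch's theorem gives the bound.

\subsection{PSPACE-Hardness}

Deciding whether a nondeterministic finite automaton $B$ over $\Gamma$ accepts all of $\Gamma^*$ is PSPACE-hard under logspace reductions~\cite{MS72,SM73}. Make $B$ complete by adding a rejecting sink, and take $U=\{0\}$ and $\B=(B)$. A word escapes $\B$ iff $B$ rejects it. In $M(\B)$ agent $H$ always observes $0$, so every strategy has the same consistent runs as a blind one. By Lemmas~\ref{lem:excl} and~\ref{lem:machine}, $M(\B)\in\NDI$ iff $M(\B)\in\NDS$ iff $B$ accepts every word.

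\section{Restrictiveness}\label{sec:res}

\begin{theorem}[\cite{CMZ}]
Whether a finite state synchronous machine is in $\RES$ is decidable in polynomial time.
\end{theorem}

\begin{proof}
We use the standard greatest fixed point computation for bisimulations. Start with the relation $E=\{(s,t)\mid\obs_L(s)=\obs_L(t)\}$. While some $(s,t)\in E$ violates condition~(ii) of Definition~\ref{def:sec} with respect to $E$, delete $(s,t)$ and $(t,s)$. There are at most $|S|^2$ rounds, each taking polynomial time. An unwinding contained in $E$ cannot contain a violating pair, nor by symmetry its reverse, so every unwinding stays inside $E$. The final $E$ is symmetric and satisfies (i) and (ii). Hence $M\in\RES$ iff $(s_0,s_0)$ survives.
\end{proof}

\section{Related Work}\label{sec:related}

The three theorems are due to Cassez, van der Meyden and Zhang~\cite{CMZ}, and we know of no proof of Theorem~\ref{thm:nds} other than theirs. Our comparisons refer to the arXiv version. We retain from it the characterization by excluded views, the operator $\delta$, the subset construction and the use of universality for $\NDI$, and a final verdict in which only one of two observations can be suppressed. We also retain the hidden initial choice of a component to monitor, a device familiar from games of incomplete information~\cite{Reif84,CDHR07}. In~\cite{CMZ} that component is a plate of BLIND-PEEK, against which $H$'s assertions are checked round after round. The main saving here comes from letting $H$ name a component once, after the fact.

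The recursion for $W$ is an instance of the reverse determinization of alternating automata~\cite{CKS81}. Chatterjee, Doyen, Henzinger and Raskin~\cite{CDHR07} use backward computations on families of knowledge sets to solve games of imperfect information. Chatterjee and Doyen~\cite{CD14} prove EXPSPACE-completeness for three-player games with a blind first player. Their quantifier pattern is $\exists\forall\exists$, whereas a violation of $\NDS$ consists of a view and a strategy that work against all runs.

Proposition~\ref{prop:escape} is a variant of known hardness results, and we claim no novelty for its statement. Masopust and Yin~\cite{MY19} prove EXPSPACE-hardness of problems about projections of products of automata. Haase and Pi\'orkowski~\cite{HP26} prove it for emptiness after universal projection of an automatic relation. Both enforce an exponential row length by means of binary counters. We need not enforce any particular row length, since equal columns are congruent to every modulus. Delb et al.~\cite{DOSSW26} give another recent encoding of exponential space computations by families of deterministic automata.

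Detecting faulty computations by local tests goes back to Meyer and Stockmeyer~\cite{MS72}. Representing a large number by its residues in small automata appears in~\cite{SM73}, and is the usual fingerprinting test for inequality. The integral in Lemma~\ref{lem:lcm} is the argument of Gelfond and Schnirelman, and of Nair~\cite{Nair82}.

\section{Conclusion}\label{sec:concl}

The EXPSPACE-hardness of $\NDS$ does not depend on prolonged interaction with the high agent. It is present when $H$ merely watches a stream of bits and then takes one effective action. When that stream is made constant, the same construction gives the PSPACE-hardness of $\NDI$. In these machines, the gap between the two problems thus comes entirely from what $H$ may observe before its one decision.

\end{document}
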